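\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}

\title{A Short Proof of Asymptotic Normality for Risk Set Sampling\\ in the Cox Model with Biased Sampling Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A prevalent cohort over-represents long survivors. Risk set sampling removes this bias from the Cox partial likelihood by thinning each risk set at random. \citet{jazi2022} stated that the resulting estimator, with Kaplan--Meier weights, is consistent and asymptotically normal. We give a short proof that is valid on the whole time axis. It rests on one exact identity for a ratio, which handles the thinning, the sampling of the cohort and the estimation of the weights together, and which needs no lower bound on the size of a risk set. The closed form printed for the weight in that paper is correct for length-biased or uncensored data, but in general it has to be replaced by a convolution. An example shows that the theorem is false without this correction.

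\medskip
\noindent{\bf Keywords}\\
Asymptotic Normality; Biased Sampling; Cox Model; Kaplan--Meier Estimator; Risk Set Sampling.

\section{Introduction}
A prevalent cohort study enrols people who already have a disease and follows them until failure or censoring. Only those who live until enrolment can be seen, so the survival times are left-truncated. When the truncation distribution is known, so is the form of the bias, and this knowledge can be used in fitting the Cox proportional hazards model.

\citet{wang1993} studied the partial likelihood with delayed entry, which does not use the truncation distribution. For uncensored length-biased data, \citet{wang1996} introduced the random thinning of risk sets. Censored length-biased data were treated by \citet{shen2009} and by \citet{qin2010}, who used weighted estimating equations. \citet{tsai2009} obtained a pseudo-partial likelihood by averaging the delayed-entry log partial likelihood over the truncation times. \citet{jazi2022} carried Wang's thinning over to censored data with a general known truncation distribution. Theorem 3.1 of that paper asserts consistency and asymptotic normality with a sandwich covariance matrix.

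The argument given there is the only one we know for that theorem. It first obtains consistency from \citet{andersen1982}. It then expands the thinned score and a weighted score separately and compares them by a $V$-statistic calculation. Finally, it treats the weighted score by appeal to \citet{qin2010} and \citet{pepe1991}. The expansions divide by the limiting size of the risk set, which vanishes at both ends of the time axis, and their remainders are not bounded there.

In this article we linearize the thinned score once, directly. A mean of bounded covariates over a risk set is bounded, however small the set is. The usual identity for the error of a ratio therefore gives a remainder bound that holds for every sample, and moment inequalities finish the work. We need no intermediate estimating equation, no uniform convergence of risk set averages, no truncation of the time axis and no separate consistency proof. From survival analysis we quote only three classical properties of the Kaplan--Meier estimator. We also borrow the projection of \citet{hoeffding1948} and the concavity argument of \citet{hjort1993}.

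The statement needs one correction. The weight in \citet{jazi2022} is required to satisfy equation (3.2) of that paper, and the closed form printed for it does not do so in general. With that closed form the theorem is false. We prove the theorem for the weight that does satisfy the equation. For length-biased or uncensored data the two weights coincide, and we obtain the theorem for the estimator exactly as printed.

Section 2 sets out the model. Section 3 defines the estimator and states the theorem. Section 4 gives the counterexample, and Section 5 discusses the scope of the result. The regularity conditions and all proofs are in the Appendix.

\section{Notation and Preliminaries}
In the target population, the survival time $\tilde T$ given the covariate vector $\tilde Z=z\in\mathbb R^p$ has density $f_U(t|z)$ and survival function
\begin{equation}\label{cox}
S_U(t|z)=\exp\{-H(t)e^{\beta_0'z}\},
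\end{equation}
where $H$ is the unknown cumulative baseline hazard. The truncation time has a known probability density $g$, equal to zero on the negative axis, and distribution function $G$. For a member of the cohort with covariate $Z=z$, the truncation and survival times $(A,T)$ have density
\[
\frac{g(a)f_U(t|z)}{\mu(z)},\quad 0<a<t,\qquad\text{where }\ \mu(z)=\int_0^\infty S_U(a|z)g(a)\,da .
\]
Put $V=T-A$. The residual censoring time $C\in[0,\infty]$ is independent of $(A,T,Z)$. Let $X=\min(V,C)$, $Y=A+X$ and $\Delta=I(V\le C)$. The data $\cO$ consist of independent copies $O_i=(A_i,Y_i,\Delta_i,Z_i)$, $i=1,\dots,n$. We write $S_C(v)=P(C>v)$, $S_V(v)=P(V>v)$, $\pi=S_CS_V$ and $\tau=\sup\{t:P(Y\ge t)>0\}$.

Integrating out $A$ gives
\begin{equation}\label{density}
P(Y\in dy,\Delta=1\mid Z=z)=\frac{\Omega(y)f_U(y|z)}{\mu(z)}\,dy,
\qquad \Omega(y)=\int_0^y g(y-v)S_C(v)\,dv .
\end{equation}
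Let $\hat S_C$ be the Kaplan--Meier estimator computed from $(X_i,1-\Delta_i)$, $i\le n$. It is constant after $X^*=\max_iX_i$. Substituting it for $S_C$ in $\Omega$ defines $\hat\Omega$.

\section{Estimation and Asymptotics}
\subsection{Pseudo-partial Likelihood Method}
For an uncensored subject $i$, let
\[
\cR_i=\{j:\Delta_j=1,\ Y_j\ge Y_i\},\qquad m_i=\min_{j\in\cR_i}\hat\Omega(Y_j).
\]
The thinned risk set $\tilde\cR_i$ contains $i$, and it contains each other $j\in\cR_i$ with probability $m_i/\hat\Omega(Y_j)$. Given the data, the draws for different pairs $(i,j)$ are independent. The log pseudo-partial likelihood and its normalized derivatives are
\[
\ell_n(\beta)=\sum_{i:\Delta_i=1}\Big\{\beta'Z_i-\log\sum_{j\in\tilde\cR_i}e^{\beta'Z_j}\Big\},
\qquad U_n=n^{-1}\nabla\ell_n,\qquad \Gamma_n=-n^{-1}\nabla^2\ell_n .
\]
The thinning is carried out $L$ times, and $\hat\beta_L$ is the average of the $L$ maximizers. A maximizer that is undefined or not unique is replaced by $0$.

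\begin{remark}\label{rem:rule}
\citet{jazi2022} uses the retention probabilities $\Omega(Y_i)/\Omega(Y_j)$, estimated by $\hat\Omega(Y_i)/\hat\Omega(Y_j)$. This presupposes that the weight is nondecreasing. Whenever the estimated ratios are probabilities, $m_i=\hat\Omega(Y_i)$ and the two rules are identical. The minimum only serves to define the method in the remaining cases. In the same way, condition C5 of the Appendix is a weakening of the presupposed monotonicity.
\end{remark}

\begin{remark}\label{rem:printed}
The closed form printed in that paper is $\Omega^\circ(y)=\int_0^y g(v)S_C(v)\,dv$. It agrees with $\Omega$ if $g$ is constant on $(0,\tau)$ or if there is no censoring. In these cases the estimated weights agree too, and C5 holds automatically.
\end{remark}

\subsection{Asymptotic Properties}
Write $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz'$. With the convention $0/0=0$, define
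\[
s^{(k)}(t)=\Omega(t)\,E\Big\{\frac{Z^{\otimes k}e^{\beta_0'Z}S_U(t|Z)}{\mu(Z)}\Big\},\qquad
s=s^{(0)},\qquad \bar z=\frac{s^{(1)}}{s},\qquad
\Gamma=E\big[\Delta\{Z-\bar z(Y)\}^{\otimes2}\big].
\]
Let $H_C$ be the cumulative hazard of $C$, and let $M_{Ci}(v)=I(X_i\le v,\Delta_i=0)-H_C(v\wedge X_i)$. The influence function of $\hat S_C(v)$ is
\[
\eta_i(v)=-S_C(v)\int_{[0,v]}\frac{dM_{Ci}}{\pi}
\]
when $\pi(v)>0$, and we put $\eta_i(v)=0$ otherwise. Finally, let
\begin{gather*}
\phi_i=\frac{\Delta_ie^{\beta_0'Z_i}}{\Omega(Y_i)}\int_0^{Y_i}\{Z_i-\bar z(t)\}\Omega(t)\,dH(t),
\qquad \gamma(v)=E\Big\{\phi_1\frac{g(Y_1-v)}{\Omega(Y_1)}\Big\},\\
\psi_i=\Delta_i\{Z_i-\bar z(Y_i)\}-\phi_i+\int_0^\infty\gamma(v)\eta_i(v)\,dv,
\qquad \Sigma=E\psi_1^{\otimes2}.
\end{gather*}

\begin{theorem}\label{main}
Assume conditions C1--C5 of the Appendix. Then $\Sigma$ is finite, $\Gamma_n(\beta_0)\to\Gamma$ in probability, and $n^{1/2}U_n(\beta_0)\to N(0,\Sigma)$ in distribution. For every fixed $L\ge1$,
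\begin{equation}\label{linear}
n^{1/2}(\hat\beta_L-\beta_0)=\Gamma^{-1}n^{-1/2}\sum_{i=1}^n\psi_i+o_P(1).
\end{equation}
In particular, $\hat\beta_L$ is consistent, and $n^{1/2}(\hat\beta_L-\beta_0)\to N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$ in distribution.
\end{theorem}

\begin{remark}
The first two terms of $\psi_i$ are a weighted version of the score residual of \citet{lin1989}. They equal $\int(Z_i-\bar z)\,dM_i$ in the notation of \citet{jazi2022}. By Fubini's theorem the third term is $\int(Q/\pi)\,dM_{Ci}$, with $Q(t)=-\int_t^\infty\gamma(v)S_C(v)\,dv$. So $\Sigma$ has the form displayed in the appendix of that paper, but $Q$ should replace the coefficient given there. That coefficient contains an uncentred covariate, whereas $U_n$ is unchanged by a translation of $Z$.
\end{remark}

\section{An Example}
The convolution in \eqref{density} cannot be replaced by $\Omega^\circ$. Let $Z$ take the values $0$ and $1$, each with positive probability, and let
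\begin{equation}\label{example}
\beta_0=1,\qquad H(t)=-\log(1-t)\quad(0\le t<1),\qquad g(a)=e^{-a},\qquad S_C(v)=e^{-v}.
\end{equation}
Here $\tau=1$, $\Omega(y)=ye^{-y}$ and $\Omega^\circ(y)=e^{-y}\sinh y$. Both weights increase on $[0,1]$, and C1--C5 hold.

\begin{proposition}\label{counter}
In model \eqref{example}, thin the risk sets using $\hat\Omega^\circ(y)=\int_0^yg(v)\hat S_C(v)\,dv$ in place of $\hat\Omega$. Then there is a $\kappa>0$ such that $P(\hat\beta_L\le\beta_0-\kappa)\to1$ for every $L$.
\end{proposition}

\section{Discussion}
We have derived the large sample behaviour of the risk set sampling estimator from a single linearization. The thinning contributes only $O_P(n^{1/3})$ to the linearized score sum, whose fluctuations are of order $n^{1/2}$. This is why the limit does not depend on $L$. The proof does not require $P(Y\ge\tau)>0$, a moment of $1/\Omega(Y)$, or an ordering of the supports of $C$ and $V$.

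Condition C5 allows weights that are not monotone. For instance, it holds under C2 whenever the survival times are bounded by some $t_1$ and $g>0$ on $(0,t_1)$. Indeed, $\Omega$ is then continuous and positive on $(0,t_1]$ and comparable to $G$ near zero, so it is comparable to $G$ throughout. The condition fails when the survival times are unbounded and $C$ is finite. In that case the ratios $\Omega(u)/\Omega(y)$ are not all probabilities, so the original thinning rule is undefined, and we make no claim. As in \citet{jazi2022}, $g$ is a probability density; improper truncation densities are not considered.

\section{Appendix}
The regularity conditions are as follows.
\begin{enumerate}[C1.]
\item $Z$ is bounded.
\item $P(C>0)>0$.
\item $S_U(\cdot|z)$ and $S_C$ are absolutely continuous on $[0,\tau]$.
\item $\Gamma$ is positive definite.
\item There is a constant $K_0$ such that $\Omega(u)\le K_0\Omega(y)$ for $0\le u\le y<\tau$.
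\end{enumerate}
Conditions C1--C4 are those of \citet{jazi2022}, less the compactness of the parameter set. The theorem there names only C1--C3, but it inverts $\Gamma$ and its proof assumes C4. The thinning rule there requires C5 with $K_0=1$ (Remark \ref{rem:rule}). Below, $K$ is a finite constant that depends only on the model and may change from line to line.

\section*{Proof of Theorem \ref{main}}
We use two lemmas, which are proved after the theorem. Put
\[
J=\{v\ge0:S_V(v)>0\},\qquad D_n=\hat S_C-S_C,\qquad \|f\|=\int_J|f(v)|S_V(v)^{-1/2}\,dv .
\]
Note that \eqref{cox} and \eqref{density} give
\begin{equation}\label{events}
E(\Delta Z^{\otimes k};\,Y\in dt)=s^{(k)}(t)\,dH(t),\qquad k=0,1,2.
\end{equation}

\begin{lemma}\label{lem:model}
(a) $G\le K\Omega$ on $[0,\tau)$, and $S_U(\tau|\cdot)=0$.
(b) The function $s$ is bounded, and $E\{\Delta s(Y)^{-3/4}\}$ and $E\{\Delta H(Y)^4\}$ are finite.
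\end{lemma}

\begin{lemma}\label{lem:km}
(a) $\sup_J|D_n|=o_P(1)$ and $\sup_JS_V^{1/2}|D_n|=O_P(n^{-1/2})$.
(b) If $\|f\|<\infty$, then $\int_Jf\eta_1$ has mean zero and finite variance, and $n\int_JfD_n=\sum_i\int_Jf\eta_i+o_P(n^{1/2})$.
\end{lemma}

\paragraph{The weights.}
For uncensored $i$ and $j$, let $\rho_j=\Omega(Y_j)/\hat\Omega(Y_j)$, $\sigma_i=1/s(Y_i)$ and
\[
q_{ij}=I(j\in\cR_i)\,\frac{\Omega(Y_i)}{\Omega(Y_j)}\,\sigma_ie^{\beta_0'Z_j},\qquad
\tilde q_{ij}=I(j\in\tilde\cR_i)\,\frac{\Omega(Y_i)}{m_i}\,\sigma_ie^{\beta_0'Z_j}.
\]
For censored subjects put $\rho_j=1$ and $\sigma_i=0$, and put $q_{ij}=\tilde q_{ij}=0$ if either subject is censored.

Given $T=y$, the variable $V$ has density $g(y-\cdot)/G(y)$, which for almost every $y$ is carried by $J$. By Lemma \ref{lem:model}(a), for uncensored $j$,
\[
|\rho_j^{-1}-1|\le K\int_J|D_n(v)|\,\frac{g(Y_j-v)}{G(Y_j)}\,dv .
\]
Let $b(y)=E\{S_V(V)^{-1/2}\mid T=y\}$. Lemma \ref{lem:km}(a) gives, uniformly over uncensored $j$,
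\begin{equation}\label{rho}
|\rho_j-1|=o_P(1),\qquad |\rho_j-1|\le O_P(n^{-1/2})\,b(Y_j).
\end{equation}
Hence $\max_j\rho_j\le2$ with probability tending to one. Off this event we redefine $\rho_j=1$ and $\tilde q_{ij}=q_{ij}$, which affects no limit statement.

Let $x_j=(1,Z_j,Z_j^{\otimes2})$ and $\bar x_i=\sigma_i\,(s^{(0)},s^{(1)},s^{(2)})(Y_i)$. The three blocks of such a vector carry the superscripts $(0),(1),(2)$. For $j\ne i$,
\begin{equation}\label{facts}
0\le q_{ij},\,\tilde q_{ij},\,\tilde q_{ii}\le K\sigma_i,\qquad
E(\tilde q_{ij}\mid\cO)=q_{ij}\rho_j,\qquad
E(q_{ij}x_j\mid O_i)=\bar x_i .
\end{equation}
The bounds follow from C5, and the middle relation is the thinning rule. The last relation holds because \eqref{density} and Lemma \ref{lem:model}(a) give $E\{\Delta I(Y\ge t)/\Omega(Y)\mid Z\}=S_U(t|Z)/\mu(Z)$ whenever $s(t)>0$. Its first block reads $E(q_{ij}\mid O_i)=\Delta_i$.

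\paragraph{Step 1: the identity.}
Let
\[
\hat x_i=\frac{\sum_j\tilde q_{ij}x_j}{\sum_j\tilde q_{ij}},\qquad
\eps_i=\frac1n\sum_j\tilde q_{ij}x_j-\bar x_i .
\]
Both vanish for censored $i$. Factors that do not depend on $j$ cancel in $\hat x_i$, so with probability tending to one
\begin{equation}\label{score}
nU_n(\beta_0)=\sum_i(\Delta_iZ_i-\hat x_i^{(1)}),\qquad
n\Gamma_n(\beta_0)=\sum_i\{\hat x_i^{(2)}-(\hat x_i^{(1)})^{\otimes2}\}.
\end{equation}
Clearing the denominator gives $\hat x_i(1+\eps_i^{(0)})=\bar x_i+\eps_i$, that is,
\begin{equation}\label{identity}
\hat x_i-\bar x_i=\eps_i-\hat x_i\eps_i^{(0)} .
\end{equation}
By C1, $\hat x_i$ and $\bar x_i$ are bounded. Write $\Pi_i\eps=\eps^{(1)}-\bar x_i^{(1)}\eps^{(0)}$ and $\chi(u)=u^2/(1+u)$, and note that $\chi(u)\le\min(u,u^2)\le2\chi(u)$. Then \eqref{identity} yields
\begin{equation}\label{remainder}
|\hat x_i-\bar x_i|\le K\min(1,|\eps_i|),\qquad
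|\hat x_i^{(1)}-\bar x_i^{(1)}-\Pi_i\eps_i|=|\hat x_i^{(1)}-\bar x_i^{(1)}|\,|\eps_i^{(0)}|\le K\chi(|\eps_i|).
\end{equation}
We shall prove that
\begin{equation}\label{goal}
\sum_i\chi(|\eps_i|)=o_P(n^{1/2}),\qquad
\sum_i\Pi_i\eps_i=\sum_i\Big(\phi_i-\int_J\gamma\eta_i\Big)+o_P(n^{1/2}).
\end{equation}
Split $\eps_i$ into the errors due to the failing subject, the thinning, the cohort and the estimated weights:
\begin{align*}
\eps_{i1}&=\frac1n(\tilde q_{ii}x_i-\bar x_i),&
\eps_{i2}&=\frac1n\sum_{j\ne i}(\tilde q_{ij}-q_{ij}\rho_j)x_j,\\
\eps_{i3}&=\frac1n\sum_{j\ne i}(q_{ij}x_j-\bar x_i),&
\eps_{i4}&=\frac1n\sum_{j\ne i}q_{ij}(\rho_j-1)x_j .
\end{align*}
Since $\chi$ is increasing and $\chi(4u)\le16\chi(u)$, the four parts can be treated separately.

\paragraph{Step 2: the negligible terms.}
Suppose that $u_i\ge0$ and $E(u_i\mid O_i)\le K\sigma_i/n$. Jensen's inequality and Lemma \ref{lem:model}(b) give
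\begin{equation}\label{rule}
E\Big(\sum_iu_i\Big)^{3/4}\le\sum_iEu_i^{3/4}\le Kn^{1/4},\qquad\text{so that}\qquad \sum_iu_i=O_P(n^{1/3}).
\end{equation}
The summands of $\eps_{i2}$ are independent and centred given $\cO$, and those of $\eps_{i3}$ are so given $O_i$. By \eqref{facts},
\[
|\eps_{i1}|\le\frac{K\sigma_i}{n},\qquad
E(|\eps_{i2}|^2\mid\cO)\le\frac{K\sigma_i}{n^2}\sum_{j\ne i}q_{ij},\qquad
E(|\eps_{i3}|^2\mid O_i)\le\frac{K\sigma_i}{n}.
\]
So \eqref{rule} applies to $|\eps_{i1}|$, $|\eps_{i2}|^2$, $|\eps_{i3}|^2$ and $E(|\eps_{i2}|^2\mid\cO)$. It follows that $\sum_i\chi(|\eps_{ir}|)=O_P(n^{1/3})$ for $r=1,2,3$, and that $\sum_i\Pi_i\eps_{i1}=O_P(n^{1/3})$. Given $\cO$, the sum $\sum_i\Pi_i\eps_{i2}$ has independent centred terms and variance $O_P(n^{1/3})$, so it is $O_P(n^{1/6})$.

\paragraph{Step 3: the cohort.}
We have $\sum_i\Pi_i\eps_{i3}=n^{-1}\sum_{i\ne j}W_{ij}$, where $W_{ij}=q_{ij}\{Z_j-\bar z(Y_i)\}$. By \eqref{facts}, $E(W_{ij}\mid O_i)=0$ and $E|W_{ij}|^{3/2}\le KE\sigma_1^{1/2}<\infty$. By \eqref{events} and C5,
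\begin{equation}\label{column}
E(W_{ij}\mid O_j)=\phi_j,\qquad E(q_{ij}\mid O_j)\le K\Delta_jH(Y_j).
\end{equation}
Thus $\phi_j$ is centred and square integrable, and $W_{ij}-\phi_j$ is centred given either observation.

Real martingale differences satisfy $E|\sum\xi_k|^{3/2}\le2\sum E|\xi_k|^{3/2}$ \citep{vonbahr1965}. Apply this to each coordinate of $\sum_j\sum_{i<j}(W_{ij}-\phi_j)$, first to the outer sum and then, given $O_j$, to the inner one. The moment of order $3/2$ is at most $Kn^2$, so this double sum is $O_P(n^{4/3})$. The same holds for the terms with $i>j$. Hence
\[
\sum_i\Pi_i\eps_{i3}=\sum_j\phi_j+O_P(n^{1/3}).
\]

\paragraph{Step 4: the estimated weights.}
As $S_V(V)$ is uniform on $(0,1)$, we have $Eb(T)^{4/3}\le ES_V(V)^{-2/3}=3$. Let $B_{ij}=q_{ij}b(Y_j)$, taken to be zero when $q_{ij}=0$. By \eqref{column}, H\"older's inequality and Lemma \ref{lem:model}(b),
\[
EB_{12}\le KE\{\Delta H(Y)b(T)\}<\infty .
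\]
By \eqref{rho}, the bounds $|\eps_{i4}|\le Mn^{-3/2}\sum_{j\ne i}B_{ij}$ hold for all $i$ with probability close to one when $M$ and $n$ are large. On that event the convexity of $\chi$ gives
\[
\sum_i\chi(|\eps_{i4}|)\le\frac1n\sum_{i\ne j}\chi(Mn^{-1/2}B_{ij}).
\]
The right side has mean at most $n^{1/2}E\{MB_{12}\min(1,Mn^{-1/2}B_{12})\}$, which is $o(n^{1/2})$ by dominated convergence. This proves the first half of \eqref{goal}.

Next, let $f_{ij}(v)=W_{ij}\,g(Y_j-v)/\Omega(Y_j)$. Then $\|f_{ij}\|\le KB_{ij}$ and $Ef_{12}(v)=\gamma(v)$ for almost every $v\in J$, so $\|\gamma\|<\infty$. Since $\rho_j-1=-\rho_j(\rho_j^{-1}-1)$, we have, with probability tending to one,
\[
\sum_i\Pi_i\eps_{i4}=-n\int_J\hat\gamma D_n,\qquad \hat\gamma=\frac1{n^2}\sum_{i\ne j}\rho_jf_{ij}.
\]
By \eqref{rho}, dropping the factors $\rho_j$ changes $\hat\gamma$ by $o_P(1)$ in the norm $\|\cdot\|$. A $U$-statistic with integrable kernel converges in $L^1$ to its mean. So $E|n^{-2}\sum_{i\ne j}f_{ij}(v)-\gamma(v)|$ tends to zero for almost every $v\in J$, and it is at most $2E|f_{12}(v)|$. Dominated convergence gives $\|\hat\gamma-\gamma\|=o_P(1)$. The two parts of Lemma \ref{lem:km} now yield
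\[
\sum_i\Pi_i\eps_{i4}=-n\int_J\gamma D_n+o_P(n^{1/2})=-\sum_i\int_J\gamma\eta_i+o_P(n^{1/2}),
\]
and \eqref{goal} is proved.

\paragraph{Step 5: concavity.}
By \eqref{score}, \eqref{remainder} and \eqref{goal},
\[
n^{1/2}U_n(\beta_0)=n^{-1/2}\sum_i\psi_i+o_P(1).
\]
The three terms of $\psi_i$ are centred and square integrable, by \eqref{events}, Step 3 and Lemma \ref{lem:km}(b) respectively. The ordinary central limit theorem gives the limit $N(0,\Sigma)$. Also $n^{-1}\sum_i|\hat x_i-\bar x_i|^2\le Kn^{-1}\sum_i\chi(|\eps_i|)=o_P(1)$. So \eqref{score}, \eqref{events} and the law of large numbers give $\Gamma_n(\beta_0)\to\Gamma$ in probability.

The third derivatives of $\ell_n/n$ are, up to sign, averages of third central moments of bounded covariates, and so are bounded by $K$. Put $\hat u=\Gamma^{-1}n^{1/2}U_n(\beta_0)=O_P(1)$. Uniformly for $u$ in bounded sets,
\[
\ell_n(\beta_0+n^{-1/2}u)-\ell_n(\beta_0)=\tfrac12\hat u'\Gamma\hat u-\tfrac12(u-\hat u)'\Gamma(u-\hat u)+o_P(1).
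\]
Fix $\delta>0$. By C4, with probability tending to one the left side is larger at $\hat u$ than anywhere on the sphere $|u-\hat u|=\delta$, and is strictly concave inside that sphere. It is concave everywhere, so it has a unique maximizer, which lies within $\delta$ of $\hat u$. This is \eqref{linear} for one thinning. The $\psi_i$ depend only on the data, so averaging over $L$ thinnings gives \eqref{linear} in general. \qed

\section*{Proof of Lemma \ref{lem:model}}
(a) Let $a_0=\inf\{a:G(a)>0\}$, and use C2 to choose $d>0$ with $S_C(d)>0$. For $y\le a_0+d$ we have $\Omega(y)\ge S_C(d)G(y)$. For $a_0+d<y<\tau$, C5 gives $\Omega(y)\ge\Omega(a_0+d)/K_0>0$. Hence $G\le K\Omega$ on $[0,\tau)$.

The second claim is trivial if $\tau=\infty$. Otherwise $\Omega(\tau)\ge G(\tau)/K>0$, because the convolution $\Omega$ is continuous. The claim then follows from
\[
0=P(A\le\tau<Y)=\Omega(\tau)\,E\{S_U(\tau|Z)/\mu(Z)\}.
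\]

(b) By C1, $e^{\beta_0'Z}$ and $\mu(Z)$ are bounded away from zero and infinity. As $\Omega\le1$, it follows that $s\le Ke^{-H/K}$. By \eqref{events} the two expectations are $\int s^{1/4}\,dH$ and $\int H^4s\,dH$. The substitution $x=H(t)$ shows that both are finite. \qed

\section*{Proof of Lemma \ref{lem:km}}
For independent $C$ and $V$ with continuous distributions, the following facts are classical.
\begin{enumerate}[(i)]
\item $\sup_{v\le X^*}|D_n(v)|=o_P(1)$ \citep{wang1987}.
\item If $w\ge0$ is continuous and nonincreasing and $\int_{\{\pi>0\}}w^2\,dH_C/\pi<\infty$, then $\sup_{v\le X^*}w(v)|D_n(v)|/S_C(v)=O_P(n^{-1/2})$ \citep[Theorem 2.1]{gill1983}.
\item If $\pi(v)>0$, then $D_n(v)=n^{-1}\sum_i\eta_i(v)+o_P(n^{-1/2})$, where $\eta_i(v)$ has mean zero and variance $S_C(v)^2\int_0^vdH_C/\pi$ \citep{lo1986}.
\end{enumerate}
Our conditions allow $C$ to have an atom at $0$ and an arbitrary law on $[\tau,\infty]$. This is harmless, because $0<V<\tau$ almost surely. Map $[0,\tau]$ increasingly onto $[1,2]$, and spread these two masses uniformly over $(0,1)$ and $(2,3)$. Then $C$ becomes continuous, while $D_n$ and $\eta_i$ are unchanged at corresponding points of $J$. (In both versions the mass at zero contributes $1-I(C_i>0)/P(C>0)$ to $\int dM_{Ci}/\pi$.) So the bounds and pointwise limits below may be derived for continuous $C$.

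(a) The variable $\pi(X^*)$ is a minimum of $n$ uniform variables, so it is $O_P(n^{-1})$. Also $S_C(X^*)\to\inf_JS_C$, since $X^*$ increases to the smaller of the right endpoints of $C$ and $V$. For $v>X^*$,
\begin{equation}\label{beyond}
|D_n(v)|\le|D_n(X^*)|+S_C(X^*)-S_C(v).
\end{equation}
With (i), this proves the first claim. In (ii) take $w=S_C^{3/4}S_V^{1/2}$, for which the integral is $\int S_C^{1/2}\,dH_C\le2$. Beyond $X^*$, use \eqref{beyond} and $S_V^{1/2}S_C\le\pi^{1/2}S_C^{1/4}$. We obtain, uniformly on $J$,
\begin{equation}\label{weighted}
S_V(v)^{1/2}|D_n(v)|\le O_P(n^{-1/2})\,S_C(v\wedge X^*)^{1/4},
\end{equation}
which contains the second claim.

(b) The variance in (iii) is at most $1/S_V(v)$, so Minkowski's inequality and Fubini's theorem give the assertion about $\int_Jf\eta_1$. Let $R_n=n^{1/2}D_n-n^{-1/2}\sum_i\eta_i$. For each $v\in J$ we have $R_n(v)=o_P(1)$, by (iii) if $S_C(v)>0$ and by \eqref{weighted} if $S_C(v)=0$.

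Let $F_n$ be the event $\{\sup_JS_V^{1/2}|D_n|\le Mn^{-1/2}\}$. The $L^2$ norm of $R_n(v)I(F_n)$ is at most $(M+1)S_V(v)^{-1/2}$, so its $L^1$ norm tends to zero. By dominated convergence, $E\{I(F_n)\int_J|fR_n|\}\to0$. By (a), $P(F_n)$ is close to one when $M$ is large, and the result follows. \qed

\section*{Proof of Proposition \ref{counter}}
Use $\hat\Omega^\circ$ in the definitions of $m_i$, $\tilde q_{ij}$ and $\rho_j$, and leave $\Omega$, $s$ and $q_{ij}$ as they are. The function $\lambda(y)=\Omega(y)/\Omega^\circ(y)=y/\sinh y$ is strictly decreasing, with values in $[\lambda(1),1]$ on $(0,1]$. Here $J=[0,1)$ and $G\le K\Omega^\circ$ on $J$. So Lemma \ref{lem:km}(a) gives $\rho_j=\lambda(Y_j)+o_P(1)$, uniformly over uncensored $j$. In particular $\max_j\rho_j\le2$ with probability tending to one, and \eqref{facts} holds as before.

Let $x_i^\circ=E\{q_{ij}\lambda(Y_j)x_j\mid O_i\}$ for $j\ne i$. Split $n^{-1}\sum_j\tilde q_{ij}x_j-x_i^\circ$ into four parts as in Step 1, with summands $q_{ij}\lambda(Y_j)x_j-x_i^\circ$ in the third and $q_{ij}\{\rho_j-\lambda(Y_j)\}x_j$ in the fourth. The bounds of Step 2 apply to the first three parts. The fourth is at most $o_P(1)\,n^{-1}\sum_{j\ne i}q_{ij}$, uniformly in $i$. Therefore
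\[
\frac1n\sum_i\Big|\frac1n\sum_j\tilde q_{ij}x_j-x_i^\circ\Big|=o_P(1).
\]
Put $\lambda_z(t)=E\{\lambda(\tilde T)\mid\tilde T>t,\tilde Z=z\}$. By \eqref{density}, for uncensored $i$ the first two blocks of $x_i^\circ$ are $\bar z\lambda_1+(1-\bar z)\lambda_0\ge\lambda(1)$ and $\bar z\lambda_1$, evaluated at $Y_i$. Clearing the denominator as in \eqref{identity} gives
\[
\frac1n\sum_i|\hat x_i^{(1)}-\Delta_iz^\circ(Y_i)|=o_P(1),\qquad
z^\circ=\frac{\bar z\lambda_1}{\bar z\lambda_1+(1-\bar z)\lambda_0}.
\]

Given $\tilde T>t$, the survival time is strictly stochastically smaller for $z=1$ than for $z=0$. Hence $\lambda_1>\lambda_0$ and $0<\bar z<z^\circ<1$ on $(0,1)$. Thus $\Gamma_n(\beta_0)$ has the positive limit $E[\Delta z^\circ(Y)\{1-z^\circ(Y)\}]$, so the analogue of C4 holds for this estimator too. By \eqref{events},
\[
U_n(\beta_0)\to-\kappa\ \text{ in probability},\qquad \kappa=E[\Delta\{z^\circ(Y)-\bar z(Y)\}]\in(0,1).
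\]
As $Z$ is binary, $0\le\Gamma_n(\beta)\le1/4$ for all $\beta$. So with probability tending to one, $U_n(\beta)<0$ for every $\beta\ge\beta_0-\kappa$. Each of the $L$ maximizers, and also the default value $0$, then lies below $\beta_0-\kappa$. \qed

\end{document}
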